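\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\title{On the rate stability of queue-aware ALOHA networks without information exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study slotted ALOHA networks in which a link holding $n$ packets transmits with probability $a(n)$. The links exchange no messages, do not sense the channel, and keep no other state. We construct a single function $a$ that works for every collision network in which each interference edge lies on a directed cycle, and so for every undirected conflict graph. Under independent Bernoulli arrivals with positive rates, the network is rate stable if and only if the rate vector lies in the closed saturation throughput region. In the interior of that region the backlog up to time $t$ is eventually at most $\omega(t)\log t$, where $\omega$ is any nondecreasing unbounded function fixed before the rule is chosen. This follows from a pathwise bound for arbitrary arrivals, in which no rule can replace $\omega$ by a constant and the condition on the graph cannot be omitted. Stability here means that queues grow sublinearly. The rule does not give positive recurrence.\vspace{2mm}\\
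\textbf{Keywords:} State-dependent random walk, Queue-aware random access, Saturation throughput region, Rate stability.
\end{abstract}

\section{Introduction}
This paper concerns random walks in $\mathbb Z_+^N$ that describe the queues of $N$ interfering wireless links. If every link $k$ is always backlogged and transmits with a fixed probability $p_k$, it obtains a throughput $\mu_k(p)$. The rate vectors dominated by some $\mu(p)$ form the \emph{saturation throughput region} $\Lambda$. To pick a suitable $p$, one has to know the interference graph and the arrival rates.

Queue-aware protocols let the backlog make this choice. Dimitriou \cite{dim} analysed two links whose transmission probabilities depend on both queues up to fixed thresholds. His model is a partially homogeneous walk in the quarter plane, and it assumes that the links inform each other of their states. We ask what remains of queue-awareness once that exchange is removed:
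\begin{quote}
Can one function of a link's \emph{own} queue length support all of $\Lambda$, without knowledge of the rates, the graph or the number of links?
\end{quote}
The difficulty is that a long queue has two possible causes. The link may be transmitting too rarely, or all links may be transmitting too often. These call for opposite responses, and threshold rules and monotone rules fail already for two links (Proposition \ref{prop:ph}). We show that the answer is nevertheless positive, in the sense of rate stability, when every interference edge lies on a cycle.

\subsection{Related work}
For two users with fixed probabilities, the stability region was found in \cite{tm,re}. For more users it is expressed through stationary distributions of smaller systems \cite{sz}. On a single collision channel, $\Lambda$ is the capacity region of Massey and Mathys \cite{mm}. Whether it is also the closure of the union of the fixed-probability stability regions is a question going back to \cite{re}. Anantharam \cite{an} proved this for a special arrival law, and \cite{bmp} treats many users asymptotically. We do not address that question.

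The closest work is that of Gupta and Stolyar \cite{gs} and Stolyar \cite{st}, whose queue-based algorithms are designed to attain the saturation region without knowing the rates. Their access probabilities are computed from the queue lengths in a neighbourhood, which must be communicated. The protocol of \cite{bfs} also uses neighbouring queues.

Links with additional state can do more. Polynomial backoff uses a collision counter and is stable at every total load below one on a single channel \cite{hlr}. The algorithm of \cite{sst} uses carrier sensing and counters for each neighbour, and is positive recurrent in the interior of the time-sharing region of any undirected graph. These results have stronger conclusions than ours and use resources that our links lack.

Our construction borrows three ideas. Users who raise their transmission probabilities to meet fixed demands approach the least equilibrium if they start below it; see \cite{jk,ms}. A restart can spread among agents through their mutual influence alone, as in the learning rule of \cite{myp}. Finally, we measure traffic by burstiness constraints in the spirit of \cite{cr}. The new point is that the search, the restart signal and the waiting period can all be encoded in the queue length, a variable that the link cannot set at will.

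\subsection{Our contribution}
\paragraph{Fundamental contribution}
Assume that all arrival rates are positive and that every interference edge lies on a directed cycle.
\begin{itemize}
\item We give an explicit rule under which, for rates in the interior of $\Lambda$, the backlog is eventually at most $s\,\omega(s)$. Here $s$ is the burstiness of the input plus $\log t$, and $\omega$ tends to infinity as slowly as we wish. The arrivals may be dependent and may react to the network (Theorem \ref{th:main}).
\item For independent Bernoulli arrivals, the rate stability region of this rule is exactly $\Lambda$, boundary included (Theorem \ref{th:region}).
\item For general arrivals, no rule achieves the first bound on all collision channels with $\omega$ replaced by a constant, even a constant that depends on the network (Theorem \ref{th:sharp}). The cycle condition cannot be omitted either (Proposition \ref{prop:v}).
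\end{itemize}

\paragraph{Applications}
On a common collision channel with independent Bernoulli arrivals, one memoryless protocol is rate stable at every positive point of the Massey--Mathys region, for every number of users. The price is that the queues tend slowly to infinity. The conclusion is therefore weaker than the ergodicity studied in \cite{dim,st}.

Section \ref{sec:model} defines the network and the rule. Section \ref{sec:an} proves the backlog bound, and Section \ref{sec:bd} treats the boundary and the exterior of $\Lambda$. Section \ref{sec:app} covers the common channel and the negative results, and Section \ref{sec:num} gives a small example. The longer proofs are in the appendices.

\section{Model description}\label{sec:model}
There are $N$ links and a directed graph without loops on $\{1,\dots,N\}$. An edge $i\to k$ means that link $i$ interferes with link $k$, and we put $I(k)=\{i:i\to k\}$. Let $Q_k(t)$ be the queue of link $k$ at the start of slot $t=0,1,\dots$. A \emph{rule} is a function $a:\mathbb Z_+\to[0,1]$ with $a(0)=0$. Given the past, slot $t$ proceeds as follows.
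\begin{itemize}
\item The links transmit independently, link $k$ with probability $x_k(t)=a(Q_k(t))$.
\item A transmission of $k$ fails if some link in $I(k)$ transmits. Otherwise it succeeds with probability $\theta_k\in(0,1]$. Let $d_k(t)$ be the indicator of success.
\item At the end of the slot, $\alpha_k(t)\in\mathbb Z_+$ packets arrive. Unless stated otherwise, this number may depend in any way on what has happened so far.
\end{itemize}
Thus $Q_k(t+1)=Q_k(t)-d_k(t)+\alpha_k(t)$, and $d_k(t)$ has conditional mean $\mu_k(x(t))$, where
\[
\mu_k(p)=\theta_kp_k\prod_{i\in I(k)}(1-p_i).
\]
All rate vectors $\lambda$ in this paper lie in $(0,1]^N$. We write $\lambda\in\Lambda$ if some $p\in[0,1]^N$ has $\mu_k(p)\ge\lambda_k$ for all $k$. We write $\lambda\in\Lambda^\circ$ if these inequalities can all be made strict. The condition on the graph is
\begin{equation}\tag{C}
\text{every edge lies on a directed cycle.}
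\end{equation}
Equivalently, every connected component is strongly connected.

Let $A_k(u,v)$ and $D_k(u,v)$ be the sums of $\alpha_k(t)$ and $d_k(t)$ over $u\le t<v$. Put $Q^*(t)=\max_k\max_{u\le t}Q_k(u)$. The network is \emph{rate stable} if $Q^*(t)/t\to0$ almost surely. For $\eta\ge0$, the \emph{burstiness} of the input relative to $\lambda$ is
\[
B_\eta(t)=\max_k\max_{0\le u\le v\le t}\bigl(|A_k(u,v)-\lambda_k(v-u)|-\eta(v-u)\bigr).
\]

We now define the rule. Take integers $3\le w_0\le w_1\le\cdots$ such that
\begin{equation}\label{eq:w}
w_j\to\infty,\qquad w_j^4=o(j).
\end{equation}
Set $b_0=1$ and $b_{j+1}=w_j^2b_j$. Let $a(0)=0$, and for $b_j\le n<b_{j+1}$ let
\begin{equation}\label{eq:rule}
a(n)=\begin{cases}
n/b_j-1,& b_j\le n\le 2b_j\quad\text{(ramp)},\\
1,& 2b_j\le n\le w_jb_j\quad\text{(jamming zone)},\\
0,& w_jb_j<n<b_{j+1}\quad\text{(silent zone)}.
\end{cases}
\end{equation}
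On a ramp, a link searches for the probability it needs. If the search fails, the link crosses a jamming zone and thereby drives all other links of its component into the same zone. The silent zone then lets the component start again from below. We often use the following \emph{floor property}: a queue that is at or above a level $n$ with $a(n)=0$ never falls below $n$.

\section{Analysis}\label{sec:an}
In Sections \ref{sec:an} and \ref{sec:bd} all links use the rule (\ref{eq:rule}).

\subsection{Regular paths}
Let $M_k(u,v)=D_k(u,v)-\sum_{u\le t<v}\mu_k(x(t))$. For $\sigma\ge0$ and $0\le\eta\le1/2$, call a sample path \emph{$(\sigma,\eta)$-regular on $[0,T]$} if
\[
|A_k(u,v)-\lambda_k(v-u)|\le\sigma+\eta(v-u),\qquad |M_k(u,v)|\le\sigma+\eta(v-u)
\]
for all $k$ and all $0\le u\le v\le T$. On such a path
\begin{equation}\label{eq:drift}
Q_k(v)-Q_k(u)\le2\sigma+\sum_{u\le t<v}\bigl(\lambda_k+2\eta-\mu_k(x(t))\bigr).
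\end{equation}

\begin{lemma}\label{lem:noise}
Fix $\eta\in(0,1/2]$. Almost surely, for all large $T$, the path is $(B_\eta(T)+\eta^{-1}\log T,\eta)$-regular on $[0,T]$. Also, $M_k(0,t)=O(t^{2/3})$ almost surely.
\end{lemma}
\begin{proof}
The process $M_k(0,\cdot)$ is a martingale, and given the past each increment lies in an interval of length one. For $n=v-u\ge1$ and $y\ge0$, the Azuma--Hoeffding inequality gives
\[
P(|M_k(u,v)|>\eta n+y)\le2e^{-2(\eta n+y)^2/n}\le2e^{-8\eta y}.
\]
With $y=\eta^{-1}\log v$ this is summable over all pairs $u<v$. Hence only finitely many pairs violate the bound, and $\eta^{-1}\log T$ covers those once $T$ is large. The second claim follows from the summable bound $P(|M_k(0,t)|>t^{2/3})\le2e^{-2t^{1/3}}$.
\end{proof}

The remaining lemmas are deterministic.

\begin{lemma}\label{lem:bar}
Consider a $(\sigma,\eta)$-regular path on $[0,T]$. Let $0\le u\le v\le T$ and $\rho\ge0$, and let the real numbers $\ell,\ell'$ satisfy
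\[
\ell'-\ell\ge\rho(v-u)+2\sigma+2.
\]
Suppose that $Q_k(u)\le\ell$, and that $\mu_k(x(t))\ge\lambda_k+2\eta-\rho$ for every $t\in[u,v)$ with $\ell<Q_k(t)\le\ell'$. Then $Q_k\le\ell'$ on $[u,v]$.
\end{lemma}
\begin{proof}
Otherwise let $t\in(u,v]$ be the first time with $Q_k(t)>\ell'$, and let $s\in[u,t)$ be the last time before it with $Q_k(s)\le\ell$. Apply (\ref{eq:drift}) to $[s,t)$. The first summand is at most $2$ and each of the others is at most $\rho$. Hence $Q_k(t)\le\ell'$, a contradiction.
\end{proof}

\subsection{The reset}
In this subsection the graph is strongly connected, and $p$ satisfies $\mu_k(p)\ge\lambda_k$ for all $k$. Put
\[
\lambda_*=\min_k\lambda_k,\qquad\varepsilon=\lambda_*(\lambda_*/6)^N.
\]
Fix an index $j$ and write $b=b_j$, $w=w_j$ and $b'=b_{j+1}$. The next lemma is the main step. It says that soon after the first crossing of the $j$th jamming zone, every link $k$ transmits with probability at most $p_k$, although no link knows $p$.

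\begin{lemma}\label{lem:reset}
Consider a $(\sigma,\eta)$-regular path on $[0,T]$, where
\begin{equation}\label{eq:hyp}
\eta\le\varepsilon/2,\qquad2\sigma+2\le\varepsilon b,\qquad w\ge20N/\varepsilon,\qquad Q^*(0)\le b.
\end{equation}
Then either $Q^*(T)\le b'$, or there is $T_0\le T$ such that $Q^*(T_0)\le b'$ and every link satisfies
\begin{equation}\label{eq:alt}
b\le Q_k(T_0)\le(1+p_k)b\qquad\text{or}\qquad wb<Q_k(T_0)\le b'.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:reset}.
\end{proof}

When $T_0$ exists, put $\beta_k=b$ in the first case of (\ref{eq:alt}) and $\beta_k=b'$ in the second. Say that the network is \emph{within $\delta$} at time $t\ge T_0$ if $Q_k(t)\le(1+p_k+\delta)\beta_k$ for all $k$. It is within $0$ at time $T_0$.

\begin{lemma}\label{lem:after}
In this setting let $0\le\delta<\delta'\le1$ and $T_0\le u\le v\le T$, and put
\[
\rho=\max_k\bigl(\lambda_k+2\eta+N\delta'-\mu_k(p)\bigr)^+.
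\]
Suppose that the network is within $\delta$ at time $u$ and that $(\delta'-\delta)b\ge\rho(v-u)+2\sigma+2$. Then it is within $\delta'$ throughout $[u,v]$. In particular, no queue exceeds $3b'$ on $[u,v]$.
\end{lemma}
\begin{proof}
By the floor property, after $T_0$ we have $Q_k\ge b$ if $\beta_k=b$, and $Q_k>wb$ if $\beta_k=b'$. Therefore
\[
x_k(t)=\min\{1,(Q_k(t)/\beta_k-1)^+\}\qquad\text{whenever }Q_k(t)\le3\beta_k.
\]
Suppose that the network is within $\delta'$ at time $t$. Then $x_i(t)\le p_i+\delta'$ for all $i$. If also $Q_k(t)>(1+p_k+\delta)\beta_k$, then $x_k(t)\ge p_k$, and so
\[
\mu_k(x(t))\ge\mu_k(p)-N\delta'\ge\lambda_k+2\eta-\rho.
\]
We now use induction on $t$. If the network is within $\delta'$ on $[u,t]$ and $t<v$, Lemma \ref{lem:bar} applies to each $k$ on $[u,t+1]$, with $\ell=(1+p_k+\delta)\beta_k$ and $\ell'=(1+p_k+\delta')\beta_k$. Hence the network is within $\delta'$ at time $t+1$.
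\end{proof}

\subsection{The backlog bound}
\begin{theorem}\label{th:main}
Let $\omega:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. Use the rule (\ref{eq:rule}) with
\[
w_j=\max\bigl\{3,\lfloor\min\{j,\omega(3^{j-1})\}^{1/5}\rfloor\bigr\}.
\]
For every network satisfying (C) and every $\lambda\in\Lambda^\circ$ there is $\eta>0$ with the following property. For every initial state and every arrival process, almost surely, for all large $t$,
\begin{equation}\label{eq:main}
Q^*(t)\le s(t)\,\omega(s(t)),\qquad\text{where }s(t)=B_\eta(t)+\log t.
\end{equation}
\end{theorem}
\begin{proof}
The sequence $w_j$ satisfies (\ref{eq:w}). Different components do not interfere, so we may assume that the graph is strongly connected. Choose $p$, $\delta'\in(0,\varepsilon]$ and $\eta\in(0,\varepsilon/2]$ such that $\mu_k(p)\ge\lambda_k+2\eta+N\delta'$ for all $k$.

Let $T$ be large, and put $s=s(T)$ and $\sigma=s/\eta$. By Lemma \ref{lem:noise} the path is $(\sigma,\eta)$-regular on $[0,T]$. Let $C=4/(\eta\delta')$, and let $j$ be the least index with $b_j\ge Cs$. Then $2\sigma+2\le\delta'b_j$. Since $j\to\infty$ as $T\to\infty$, all of (\ref{eq:hyp}) holds. Lemma \ref{lem:reset}, followed by Lemma \ref{lem:after} with $\delta=\rho=0$, gives
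\[
Q^*(T)\le3b_{j+1}\le3w_j^4b_{j-1}\le3Cw_j^4s.
\]
For large $T$ we have $9^{j-1}\le b_{j-1}<Cs\le s^2$. Thus $s\ge3^{j-1}$ and $w_j^5\le\omega(s)$. It follows that $Q^*(T)\le3Cs\,\omega(s)^{4/5}$, which is at most $s\,\omega(s)$ for large $T$.
\end{proof}

\begin{corollary}\label{cor:log}
For every $\omega$ as above there is a rule (\ref{eq:rule}) with the following property. Suppose that (C) holds, that each link has i.i.d.\ arrivals with a finite exponential moment, and that the vector of means lies in $\Lambda^\circ$. Then almost surely $Q^*(t)\le\omega(t)\log t$ for all large $t$.
\end{corollary}
\begin{proof}
Chernoff's bound and the argument of Lemma \ref{lem:noise} give $B_\eta(t)=O(\log t)$ for every $\eta>0$. Apply Theorem \ref{th:main} with $\sqrt\omega$ in place of $\omega$.
\end{proof}

\begin{remark}\label{rem:log}
If the graph has an edge $i\to k$ and the arrivals are independent Bernoulli, every protocol has $\liminf Q^*(t)/\log t>0$ almost surely. Indeed, $d_i+d_k\le1$ in each slot. For some $c>0$ and all large $t$, the interval $[0,t]$ contains a run of at least $c\log t$ slots in which both links receive a packet. Corollary \ref{cor:log} is therefore within a factor $O(\omega)$ of the peak backlog of the best centralized scheduler.
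\end{remark}

\section{The case where $\lambda\notin\Lambda^\circ$}\label{sec:bd}
On the boundary of $\Lambda$ there is no spare service to hold the queues in place. We show instead that after a reset at scale $b$, they need a time of order at least $b\log b$ to escape.

\begin{theorem}\label{th:region}
Assume (\ref{eq:w}) and (C), and let the initial state be arbitrary.
\begin{enumerate}
\item Let $\lambda\in\Lambda$, and suppose that for some $\gamma>0$ we have $A_k(0,t)=\lambda_kt+O(t^{1-\gamma})$ almost surely, for all $k$. Then the network is rate stable.
\item Let the arrivals be independent Bernoulli processes with rate vector $\lambda\notin\Lambda$. Then $\limsup Q^*(t)/t>0$ almost surely.
\end{enumerate}
In particular, under independent Bernoulli arrivals the network is rate stable if and only if $\lambda\in\Lambda$.
\end{theorem}
\begin{proof}
Part 2 is proved in Appendix \ref{app:conv}. For part 1 we may again assume strong connectivity. Choose $p$ with $\mu(p)\ge\lambda$. After decreasing $\gamma$, Lemma \ref{lem:noise} shows that for large $T$ the path is $(\sigma,0)$-regular on $[0,T]$, with $\sigma+1=T^{1-\gamma}$. Let $j$ be the least index with
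\[
b_j\ge\frac{24N}{\gamma}\,\frac{T}{\log T}.
\]
Then (\ref{eq:hyp}) holds for large $T$. We claim that $Q^*(T)\le3b'$. By Lemma \ref{lem:reset} we may suppose that $T_0$ exists.

Divide $[T_0,T]$ into $r\le8NT/b+1$ intervals with integer endpoints, each of length at most $b/(4N)$. Put $\delta_i=4^i(\sigma+1)/b$. Since $4^{8NT/b}\le T^{\gamma/2}$, we have $\delta_r=O(T^{-\gamma/2}\log T)$, which is below $1$ for large $T$.

Apply Lemma \ref{lem:after} to the successive intervals $[u,v]$, with $\delta=\delta_i$ and $\delta'=4\delta_i$. Here $\rho\le4N\delta_i$, so
\[
\rho(v-u)+2\sigma+2\le\delta_ib+2\delta_0b\le(\delta'-\delta)b,
\]
as that lemma requires. This proves the claim. Finally $j=O(\log T)$, so (\ref{eq:w}) gives
\[
Q^*(T)\le3w_j^4b_{j-1}=O(w_j^4T/\log T)=o(T).\qedhere
\]
\end{proof}

\section{Application: ALOHA on a common channel}\label{sec:app}
The \emph{collision channel} is the complete graph with all $\theta_k=1$. Under independent Bernoulli arrivals, Theorem \ref{th:region} shows that the rule (\ref{eq:rule}) is rate stable exactly on the Massey--Mathys region \cite{mm}. For two users the condition is $\sqrt{\lambda_1}+\sqrt{\lambda_2}\le1$. For $N$ equal rates it is $N\lambda_1\le(1-1/N)^{N-1}$.

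For two users, $Q(t)$ is the nearest-neighbour walk of \cite[Section 5]{dim}, with constant arrival rates and $a_k(n_1,n_2)=a(n_k)$. It differs from that model in that the state-dependence never stops. This feature is needed.

\begin{proposition}\label{prop:ph}
Let two links on a collision channel use rules $a_1,a_2$ that have limits at infinity, as threshold rules and monotone rules do. Then there are $\lambda\in\Lambda^\circ$ and an initial state such that, under independent Bernoulli arrivals, a queue grows linearly with positive probability.
\end{proposition}
\begin{proof}
Suppose that one of the limits, say $q=\lim a_1(n)$, is below one. Take $\lambda_1\in(q,1)$ and $\lambda_2$ small. While $Q_1$ is above some level, its drift exceeds a positive constant. If both limits equal one, take $\lambda_1=\lambda_2=1/5$. Then both drifts exceed $1/10$ while both queues are above some level. In either case start far above the level. By the Azuma--Hoeffding inequality, with positive probability the queues concerned stay above it and grow linearly.
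\end{proof}

\subsection{Limits on universal rules}
The next two results concern arbitrary rules.

\begin{theorem}\label{th:sharp}
For every rule $a$ there are a collision channel, a vector $\lambda\in\Lambda^\circ$ and an arrival process, possibly dependent on past departures, with the following properties. Starting from empty queues, $A_k(0,t)/t\to\lambda_k$ almost surely for all $k$, and $\limsup Q^*(t)/t>0$ with positive probability.
\end{theorem}
\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

These arrivals have $B_\eta(t)=o(t)$ for every $\eta\ge0$. Hence no rule can improve (\ref{eq:main}) to $Q^*(t)=O(s(t))$ on all collision channels. For the same reason, the hypothesis of Theorem \ref{th:region}(1) cannot be weakened to the strong law alone. We do not claim that $\omega$ is necessary for i.i.d.\ arrivals.

\begin{proposition}\label{prop:v}
Let $a$ be a rule under which an isolated, initially empty link with $\theta=1$ and Bernoulli$(4/5)$ arrivals has $Q^*(t)=o(\sqrt t)$ almost surely. Consider the graph whose only edges are $1\to3$ and $2\to3$, with all $\theta_k=1$. There are $\lambda\in\Lambda^\circ$ and arrivals with $A_k(0,t)=\lambda_kt+O(t^{2/3})$ for which, starting from empty queues, $Q_3$ almost surely grows linearly.
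\end{proposition}
\begin{proof}
Give link 3 Bernoulli$(1/4)$ arrivals. Give each of links 1 and 2 a Bernoulli$(4/5)$ stream. During the period $[n^2,(n+1)^2)$, admit only the stream of link 1 if $n$ is even, and only that of link 2 if $n$ is odd. The rates are $\lambda=(2/5,2/5,1/4)$, with the stated error. The choice $p=(0.45,0.45,1)$ shows that $\lambda\in\Lambda^\circ$.

Nothing interferes with links 1 and 2. Such a queue is monotone in its arrivals under any rule. To see this, couple the transmissions of two copies whenever their levels agree, and note that at most one packet leaves per slot. Hence $Q_1(t),Q_2(t)=o(\sqrt t)$.

In period $n$, the link being fed therefore transmits at least as many times as it receives packets, less $o(n)$. So link 3 is blocked in a fraction at least $4/5-o(1)$ of the slots, and $\liminf Q_3(t)/t\ge1/20$.
\end{proof}

Thus, if $\omega(s)=O(\log s)$, no rule satisfies (\ref{eq:main}) on all directed graphs.

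\section{Numerical example}\label{sec:num}
Suppose that the first few $w_j$ equal $3$, so that $b_j=1,9,81,729,\dots$. The block starting at $729$ has its ramp up to $1458$ and its jamming zone up to $2187$. It is then silent up to $6561$.

For two users with $\lambda_1=\lambda_2=0.21$, the balance equation $x(1-x)=0.21$ has the roots $0.3$ and $0.7$. On this ramp they correspond to queues of about $948$ and $1239$ packets. The first is the operating point. If both queues move beyond the second along the diagonal, the drift carries them towards the jamming zone.

The constants in our proof are far from practical. For these rates, (\ref{eq:hyp}) asks for $w_j$ of about $1.6\times10^5$. The theorems are asymptotic, and we make no claim about performance over short horizons.

\section{Conclusion}
When every interference edge lies on a cycle, a link's own queue length carries enough information to attain the saturation region in the sense of rate stability. The assumptions on the input are positive rates and a law of large numbers with polynomial error. For light-tailed i.i.d.\ arrivals in the interior, the peak backlog is within an arbitrarily slowly growing factor of $\log t$.

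Two questions remain open. The first is whether a single rule of this kind can be positive recurrent throughout $\Lambda^\circ$ on every undirected graph. The second is whether condition (C) can be removed for i.i.d.\ arrivals, a case that Proposition \ref{prop:v} does not cover.

\appendix
\section{Proof of Lemma \ref{lem:reset}}\label{app:reset}
Regularity and (\ref{eq:hyp}) give
\begin{equation}\label{eq:arr}
\varepsilon(v-u)-b\le A_k(u,v)\le2(v-u)+b,\qquad0\le u\le v\le T.
\end{equation}
Say that link $k$ \emph{jams} when $2b\le Q_k\le wb$, and that it is \emph{promoted} when $Q_k>wb$. A jamming link transmits with probability one. A promoted link stays promoted, because $a(wb+1)=0$.

Let $\tau$ be the first time at which some link, say $k_0$, is promoted. If this does not happen by time $T$, then $Q^*(T)\le b'$. Otherwise put
\[
L=\lceil3b/\varepsilon\rceil,\qquad L'=\lceil(w+1)b/\varepsilon\rceil,\qquad T_0=\tau+(N+1)L'.
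\]
All queues are at most $wb$ before time $\tau$. By (\ref{eq:arr}) and $w\ge20N/\varepsilon$,
\[
Q^*(\min\{T,T_0\})\le wb+2\bigl((N+1)L'+1\bigr)+b\le w^2b=b'.
\]
We may therefore assume that $T_0\le T$. The same bound shows that promoted links are silent up to time $T_0$.

\paragraph{Step 1: every link jams at time $\tau-1$.}
Let $0\le t<\tau$ with $\tau-t\le(w-3)b/2$. By (\ref{eq:arr}),
\[
Q_{k_0}(t)>wb-2(\tau-t)-b\ge2b.
\]
Since $Q_{k_0}(0)\le b$, this forces $\tau>(w-3)b/2$. Also $NL\le(w-3)b/2$. Hence $k_0$ jams throughout $[\tau-NL,\tau)$.

Suppose that $i$ jams throughout $[u,\tau)$ and that $i\to k$. Then $k$ has no departure in that interval. For $u+L\le t<\tau$, (\ref{eq:arr}) gives $Q_k(t)\ge\varepsilon L-b\ge2b$, and the definition of $\tau$ gives $Q_k(t)\le wb$. So $k$ jams throughout $[u+L,\tau)$.

Every link can be reached from $k_0$ along at most $N-1$ edges, so every link jams at time $\tau-1$. If $N\ge2$, each $I(k)$ is nonempty, and nothing departs in that slot. Thus $Q_k(\tau)\ge2b$ for all $k$; this is trivially true for $N=1$ as well. By the floor property, all queues are at least $b$ from time $\tau$ on.

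\paragraph{Step 2: the links left behind contain no cycle.}
Let $R$ be the set of links that are not promoted at time $u_0=\tau+L'$. Suppose that $R$ contains a directed cycle. Its links all jam at time $\tau$, and their queues are at most $wb$ until $u_0$. While they all jam, none of them has a departure. By induction on time, they jam throughout $[\tau,u_0]$. Each of them then has
\[
Q_k(u_0)\ge2b+\varepsilon L'-b>wb,
\]
a contradiction.

We can therefore list $R$ as $k_1,\dots,k_r$, with $r\le N-1$, so that
\[
I(k_i)\cap R\subset\{k_1,\dots,k_{i-1}\}.
\]
If $R$ is empty, (\ref{eq:alt}) holds. Otherwise $N\ge2$, and all the sets $I(k)$ are nonempty.

\paragraph{Step 3: these links drain in turn.}
Put $\varepsilon_i=\lambda_*(\lambda_*/6)^i$ and $u_i=u_0+iL'$. Then $\varepsilon_i\ge\varepsilon$ for $i\le N$, and $p_k\ge\lambda_k\ge\varepsilon_0$ for all $k$. We prove by induction on $i$ that at every time in $[u_i,T_0]$, the link $k=k_i$ either is promoted or satisfies
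\[
Q_k\le(1+p_k-\varepsilon_i)b.
\]
In both cases $x_k\le p_k-\varepsilon_i$.

Links outside $R$ are silent on $[u_0,T_0]$. Together with the induction hypothesis, this gives $x_l\le p_l-\varepsilon_{i-1}$ on $[u_{i-1},T_0]$ for every $l\in I(k)$. Since $I(k)$ is nonempty,
\[
\prod_{l\in I(k)}(1-x_l)\ge(1+\varepsilon_{i-1})\prod_{l\in I(k)}(1-p_l).
\]
Let $\ell=(1+p_k-2\varepsilon_i)b$, which exceeds $b$. If $t\in[u_{i-1},T_0]$ and $\ell<Q_k(t)\le wb$, then
\[
x_k(t)\ge p_k-2\varepsilon_i\ge p_k(1-\varepsilon_{i-1}/3),
\]
and consequently
\begin{equation}\label{eq:gain}
\mu_k(x(t))\ge\lambda_k(1+\varepsilon_{i-1})(1-\varepsilon_{i-1}/3)\ge\lambda_k+2\varepsilon_i\ge\lambda_k+2\eta+\varepsilon.
\end{equation}

If $\ell<Q_k\le wb$ held throughout $[u_{i-1},u_i]$, then (\ref{eq:drift}) and (\ref{eq:gain}) would give $Q_k(u_i)\le wb+2\sigma-\varepsilon L'\le0$. This is impossible. So at some time $u\in[u_{i-1},u_i]$, either $k$ is promoted or $Q_k(u)\le\ell$.

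In the first case $k$ stays promoted. In the second, apply Lemma \ref{lem:bar} on $[u,T_0]$ with $\rho=0$ and $\ell'=\ell+\varepsilon_ib$. Its hypotheses follow from (\ref{eq:hyp}) and (\ref{eq:gain}). This completes the induction. Since $u_r\le T_0$, we obtain (\ref{eq:alt}).\qed

\section{Proof of Theorem \ref{th:region}, part 2}\label{app:conv}
The region $\Lambda$ is the product of the regions of the components, so we may assume strong connectivity. If $N=1$, then $\lambda_1>\theta_1$ and the claim is immediate. Let $N\ge2$.

\paragraph{All queues tend to infinity.}
By Remark \ref{rem:log}, some queue is unbounded. Let $i\to k$ and fix $n\ge1$. At most one packet arrives per slot. Hence, on the event that $Q_i$ is unbounded, $Q_i$ hits the level $2b_j+n$ for every large $j$.

If $b_j\ge2n$, link $i$ transmits in each of the $n$ slots that begin at the first such hit. With conditional probability $\lambda_k^n$, link $k$ receives a packet in all these slots, and then $Q_k\ge n$. For large $j$ these windows are disjoint. By the conditional Borel--Cantelli lemma, $Q_k$ is almost surely unbounded whenever $Q_i$ is.

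By strong connectivity all queues are unbounded. By the floor property they tend to infinity.

\paragraph{A balance identity.}
Let $\varphi$ be continuous on $[0,1]$, and put $\Phi(n)=\sum_{l=1}^n\varphi(a(l))$. Then
\[
\Phi(Q_k(t+1))-\Phi(Q_k(t))=(\alpha_k(t)-d_k(t))\,\varphi(x_k(t))+e_k(t).
\]
Here $e_k(t)=\varphi(a(n+1))-\varphi(a(n))$ if the queue moves up from $n$ to $n+1$, and $e_k(t)=0$ otherwise.

The difference $a(n+1)-a(n)$ tends to zero, except along the levels $n=w_jb_j$. Each of these levels is crossed upwards at most once, and only $O(\log T)$ of them are reached by time $T$. Since $Q_k(t)\to\infty$, it follows that $\sum_{t<T}e_k(t)=o(T)$.

Suppose that the event $\{Q^*(T)=o(T)\}$ has positive probability. On this event $\Phi(Q_k(T))=o(T)$. The strong law for martingales with bounded increments then gives
\[
\frac1T\sum_{t<T}\bigl(\lambda_k-\mu_k(x(t))\bigr)\varphi(x_k(t))\to0.
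\]
Choose a path on which this holds for all $k$ and for a countable dense set of functions $\varphi$. Let $\nu$ be a weak limit point of the empirical measures of $x(t)$ on $[0,1]^N$. Then
\begin{equation}\label{eq:nu}
\int(\lambda_k-\mu_k(x))\,\varphi(x_k)\,\nu(dx)=0
\end{equation}
for every $k$ and every continuous $\varphi$.

Let $p_k$ be the least point in the support of the $k$th marginal of $\nu$. Take $\varphi(y)=(p_k+\delta-y)^+$ with $\delta>0$, so that $\int\varphi(x_k)\,\nu(dx)>0$. For $\nu$-almost every $x$ with $\varphi(x_k)>0$, we have $x_k<p_k+\delta$ and $x_i\ge p_i$ for all $i$. Hence $\mu_k(x)\le\mu_k(p)+\delta$ there, and (\ref{eq:nu}) gives $\lambda_k\le\mu_k(p)+\delta$. Letting $\delta\to0$ shows that $\lambda\in\Lambda$, a contradiction.\qed

\section{Proof of Theorem \ref{th:sharp}}\label{app:sharp}
Call a level $n$ \emph{low} if $a(n)\le1/4$. Consider the following property of the rule.
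\begin{quote}
(H) There are $c>0$ and $R>1$ such that, for every large integer $y$, some real $u\in[y,Ry]$ has no low level in $[u,(1+c)u]$.
\end{quote}
If (H) holds, many light users can jam the channel forever. If it fails, a single user can be kept at low levels.

\subsection{The case where (H) holds}
Let $\beta=(1+c)^{1/3}$, and choose an integer $K$ with $\beta^{K-2}\ge2R$. Take $K$ groups of $m$ links each. Give every link of group $g=1,\dots,K$ the rate $\lambda_0\beta^g$, where $\lambda_0=1/(4mK\beta^K)$. The total rate is at most $1/4$, so the choice $p_k=2\lambda_k$ shows that $\lambda\in\Lambda^\circ$.

Let $q_m$ be the probability that a binomial$(m,1/4)$ variable is at most one. It decays exponentially in $m$, so we can fix $m$ such that
\[
2q_m<\lambda_0(1-1/\beta).
\]
For a large integer $t_0$, let $A_k(0,t)=0$ for $t<t_0$ and $A_k(0,t)=\lceil\lambda_kt\rceil$ for $t\ge t_0$. Let $\zeta$ be the first time $t\ge t_0$ at which $Q_k(t)<\lambda_kt/\beta$ for some $k$. For $t_0\le t<\zeta$, every $Q_k(t)$ lies in $[\lambda_kt/\beta,\beta\lambda_kt]$.

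Fix such a $t$. By (H) there is $u\in[\lambda_0t,2R\lambda_0t]$ with no low level in $[u,\beta^3u]$. Some group $g\in\{1,\dots,K\}$ has $\lambda_0\beta^gt\in[\beta u,\beta^2u)$. All $m$ queues of this group lie in $[u,\beta^3u]$, so each of its links transmits with probability above $1/4$. The conditional probability of a departure from the network in slot $t$ is therefore at most $q_m$.

The martingale $\sum_kM_k(0,t)$ has increments bounded by one. If $t_0$ is large, then with probability at least $1/2$ it stays below $q_mt$ for all $t\ge t_0$. On this event, if $\zeta$ were finite, at most $2q_m\zeta$ packets would have left by time $\zeta$. That would give $Q_k(\zeta)\ge\lambda_k\zeta/\beta$ for all $k$, a contradiction. Hence $\zeta=\infty$ on this event, and all queues grow linearly.

\subsection{The case where (H) fails}
Take one link and $\lambda=1/2$. For every integer $m\ge10$ there are arbitrarily large integers $y_m$ such that $[u,(1+1/m)u]$ contains a low level for every $u\in[y_m,my_m]$. Choose them so that the times $t_m=my_m$ satisfy $t_{m+1}\ge4t_m$.

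By default, one packet arrives in every even slot. If $Q(t_m)<t_m/10$, replace the default on the slots $t_m\le t<2t_m$ as follows. Define
\[
Z(t_m)=\max\{Q(t_m),y_m\},\qquad Z(t+1)=Z(t)+\tfrac12-d(t),\qquad\bar Z(t)=\max_{t_m\le u\le t}Z(u).
\]
Choose $\alpha(t)$ so that $Q(t+1)$ is the least low level that is at least $\bar Z(t+1)$. This level exists because $\bar Z\in[y_m,t_m]$. It is at least $Q(t)$, so $\alpha(t)\ge0$. For $t_m<t\le2t_m$ we have
\[
0\le Q(t)-\bar Z(t)\le t_m/m.
\]

The queue is at a low level in all these slots except possibly the first. Since $M(0,t)=o(t)$ almost surely,
\[
D(u,v)\le(v-u)/4+o(t_m)
\]
uniformly for $t_m\le u\le v\le2t_m$. It follows that $\bar Z-Z=o(t_m)$ uniformly on this interval, and that $Q(2t_m)\ge t_m/4-o(t_m)$. Moreover,
\[
A(t_m,t)-\tfrac12(t-t_m)=\bigl(Q(t)-Z(t)\bigr)+\bigl(Z(t_m)-Q(t_m)\bigr)=o(t_m).
\]
The $t_m$ grow at least geometrically, so $A(0,t)=t/2+o(t)$.

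For every large $m$, either $Q(t_m)\ge t_m/10$ or $Q(2t_m)\ge t_m/5$. Thus $\limsup Q(t)/t\ge1/10$ almost surely.\qed

\end{document}
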